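# Catapult dynamics and the fractal boundary of neural network trainability

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments suggest that the learning rates at which a neural network trains are separated from those at which it diverges by a fractal. We prove this for one-hidden-layer tanh networks of any width, trained by plain gradient descent on one example with small input and label. For almost every initialization, the boundary in the plane of the two layerwise learning rates has box dimension at least $D_*-o(1)$, where $D_*=1.312\ldots$ is a universal constant. For a single neuron, we prove that the dimension tends to $D_*$. The proof treats the network as a perturbation of a quadratic model at the upper end of its catapult phase.

## 1 Introduction

Sohl-Dickstein (2024) trained one-hidden-layer networks over a grid of learning rates, one for each layer, and recorded which runs converged. The boundary of the convergent region stayed rough over more than ten orders of magnitude. In six experimental conditions its estimated box dimension ranged from $1.17$ to $1.98$. For a tanh network with one training example it was $1.41$. Similar pictures have since been obtained for perturbed quadratic losses (Liu, 2024).

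Such experiments involve finitely many steps and scales. Does the trainability boundary of a neural network really have dimension greater than one, and what determines that dimension?

We approach this question through the catapult phase (Lewkowycz et al., 2020). Zhu et al. (2024) showed that quadratic models reproduce this phase. On one example, their residual and tangent kernel $\lambda$ obey two closed equations, and a factor $4-\eta\lambda$ decides whether a loss spike lowers or raises the kernel. Their analysis excludes a narrow band of learning rates around $\eta\lambda=4$. We show that the fractal is created in this band.

**Main Contributions.** We consider the tanh network with one training example, when the input is small and the label is small relative to it. For every width, we prove that the trainability boundary has lower box dimension at least $D_*-o(1)$ (Theorem 1). Here
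$$D_*=1+\log_3\rho,\qquad 1.3124<D_*<1.3126,$$
and $\rho$ is a growth rate determined by the quadratic model alone. For width one we prove the matching upper bound, so the dimension is not an integer and the constant cannot be improved (Theorem 2). These results concern an open set of instances of one of Sohl-Dickstein's six conditions. They do not cover the input sizes typical of his experiment, or the other five conditions.

We know of no earlier proof that a neural network has a trainability boundary of dimension greater than one. The closest work is Liang & Montúfar (2026). For scalar factorization, they show that the convergent initializations form an ellipsoid up to a null set, and that gradient descent has entropy at least $\log 3$. With $\ell_2$ regularization, they show that the boundary, after symmetry reduction, is a union of three homeomorphic copies of itself. An interval also has this property, and their dimension $1.249$ is a numerical estimate.

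Several of our tools have classical origins. Weierstrass-type curves appear as basin boundaries in Grebogi et al. (1983). Their smooth-or-fractal dichotomy and box dimension were studied by Kaplan et al. (1984) and Bedford (1989), and with neutral fibres by Walkden & Withers (2017). These works concern skew products. Our network is a skew product only in a limit, and we must follow one particular two-dimensional family of runs, so we give direct proofs. The use of the weight norm as a Lyapunov function for catapults appears in Meltzer & Liu (2023).

**Discontinuity of the dimension.** As the input shrinks, the network tends to a quadratic model, whose convergent region has a smooth boundary up to a null set. The dimension nevertheless does not tend to one. The size of the non-quadratic terms sets the amplitude of the roughness, while the quadratic model sets its exponent.

## 2 Notation and preliminary

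We consider the network
$$f(U,w;x)=\frac1{\sqrt m}\sum_{i=1}^m w_i\tanh\Big(\frac{U_ix}{\sqrt d}\Big),\qquad U\in\mathbb R^{m\times d},\quad w\in\mathbb R^m,$$
with the loss $\frac12(f-y)^2$ on one example $(x,y)$. Gradient descent uses the learning rate $\eta_1$ for $U$ and $\eta_2$ for $w$. We fix the width $m\ge1$, the initialization $(U_0,w_0)$ and the direction of $x$, and put $\bar u=U_0x/\|x\|$.

**Assumption 1.** $\bar u^Tw_0\ne0$.

This holds almost surely for Gaussian initialization. Let $\kappa=\|x\|/\sqrt d$. We measure learning rates by $s=(s_1,s_2)=\kappa^2(\eta_1,\eta_2)$.

**Definition 1 (Trainability boundary).** Let $\mathcal C$ be the set of $s\in(0,\infty)^2$ for which the weights stay bounded and the gradient tends to zero. The *trainability boundary* is $\mathcal B=\partial(\operatorname{int}\mathcal C)$.

Taking the interior discards the null set of runs that land exactly on an unstable minimum. Since $\mathcal B\subset\partial\mathcal C$, our lower bound also holds for $\partial\mathcal C$.

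**Definition 2 (Window).** A *window* is a closed disc $V\subset(0,\infty)^2$ whose interior meets the line
$$\ell:\quad s_1\|w_0\|^2+s_2\|\bar u\|^2=4m.$$

We write $\underline{\dim}_B$ and $\overline{\dim}_B$ for lower and upper box dimension, and use a superscript $+$ for the value after one step. Unless stated otherwise, $o(1)$ refers to $\kappa+|y|/\kappa\to0$ with $V$ fixed.

**Normalization.** Put
$$\varepsilon=\frac{m\kappa^2}{s_2},\qquad \bar y=\frac y\kappa\sqrt{\frac{s_1s_2}m},\qquad u=\frac{Ux}{\sqrt{\varepsilon d}},\qquad v=\sqrt{\frac{s_1}m}\,w,\qquad \phi(u)=\frac{\tanh(\sqrt\varepsilon u)}{\sqrt\varepsilon}.$$
Let $W=(u,v)$, $\bar f=v^T\phi(u)$ and $z=\bar f-\bar y$. Gradient descent becomes
$$W^+=W-z\nabla\bar f(W),\qquad W_0=\big(\sqrt{s_2/m}\,\bar u,\ \sqrt{s_1/m}\,w_0\big).\tag{1}$$
The tangent kernel is $\lambda=\|\nabla\bar f\|^2$. As functions of $s$, both $\varepsilon$ and $\bar y$ are $o(1)$ in $C^1(V)$. On bounded sets, $\phi(u)=u-\varepsilon u^3/3+\cdots$ is analytic in $\varepsilon$ near $0$.

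**Dynamics for the quadratic model.** At $\varepsilon=0$ we have $\bar f=u^Tv$ and $\lambda=\|W\|^2$. Then (1) gives the catapult equations of Zhu et al. (2024):
$$z^+=z\big(1-\lambda+z(z+\bar y)\big),\qquad \lambda^+=\lambda-z^2(4-\lambda)-4\bar yz .$$
In terms of $h=\lambda-4-\bar yz$ they read
$$z^+=z^3-3z-hz,\qquad h^+=(1+z^2+\bar yz)\,h.\tag{2}$$
The invariant surface $h=0$ is the ellipsoid of Liang & Montúfar (2026).

For unit vectors $p,q\in\mathbb R^m$ and $\theta\in\mathbb R/2\pi\mathbb Z$, write
$$u+v=R(\cos\theta+\sin\theta)\,p,\qquad u-v=R(\cos\theta-\sin\theta)\,q.\tag{3}$$
These are local coordinates for $R>0$ and $\theta\notin S=\{\cos2\theta=0\}$, and $\|W\|=R$.

When $\varepsilon=\bar y=0$ and $R=2$, we have $z=2\sin2\theta$. One step multiplies $u\pm v$ by $1\mp z$, so it fixes $R,p,q$ and sends $\theta$ to $\tau\theta=-3\theta$. Note that $\tau S\subset S$. The transverse multipliers are
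$$g(\theta)=1+4\sin^22\theta,\qquad G_n(\theta)=\prod_{t<n}g(\tau^t\theta).$$

**Lemma 1.** *There are $\rho\in[1.4095,1.4097]$ and $C>0$ such that, for all $n$ and $\theta_0$,*
$$C^{-1}\rho^n\le\sum_{\tau^n\theta=\theta_0}\frac1{G_n(\theta)}\le C\rho^n .$$

The proof is in Appendix A. We define $D_*=1+\log_3\rho$.

## 3 The trainability boundary of tanh networks

We first find regions where the outcome of training is decided. We then count the boundary points between them. Roughly, the boundary has height $1/G_n$ over an arc of length $3^{-n}$, so covering it takes $(3\rho)^n$ squares of that size.

### 3.1 Convergence and divergence

**Dynamics equations.** For $\varepsilon>0$ the kernel has no closed equation, but a modified norm satisfies one of the same form. Let
$$\Phi(u)=\frac{\sinh^2(\sqrt\varepsilon u)}\varepsilon,\qquad N=\|v\|^2+\sum_i\Phi(u_i).$$
Since $\Phi'\phi'=2\phi$, Taylor's formula gives exactly
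$$N^+=N-z^2(4-\Lambda)-4\bar yz,\tag{4}$$
where
$$\Lambda=\|\phi(u)\|^2+\sum_iv_i^2\phi'(u_i)^2\int_0^1(1-r)\,\Phi''\big(u_i-rzv_i\phi'(u_i)\big)\,dr .$$
As $\Phi''\ge2$, we have $\Lambda\ge\lambda$ everywhere. On bounded sets, $N$, $\Lambda$ and $\lambda$ all equal $\|W\|^2+O(\varepsilon)$.

**Lemma 2.** *Let $0<\nu\le1/20$, and let $\varepsilon$ and $|\bar y|$ be small enough in terms of $\nu$.*

1. *If $N\le4-\nu$ at some time, then the weights stay bounded and the gradient tends to zero.*
2. *If $N\ge4+\nu$ at some time, then either $\|W_t\|\to\infty$ or $z_t=0$ for some $t$.*

The proof is in Appendix B.

In a neighborhood of $V$, let $O_-$ and $O_+$ be the open sets of $s$ whose runs reach $N<4-\nu$ and $N>4+\nu$, respectively. Then $O_-\subset\operatorname{int}\mathcal C$.

The residual $f-y$ at time $t$ is analytic in $s\in(0,\infty)^2$. As $s\to0$ it tends to the initial residual $\kappa(\bar u^Tw_0/\sqrt m+o(1))\ne0$, so its zero set is null. Hence almost every $s\in O_+$ diverges, and $O_+$ misses $\operatorname{int}\mathcal C$. It follows that
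$$\mathcal B\text{ misses }O_-\cup O_+\text{ and meets every path from }O_-\text{ to }O_+.\tag{5}$$

### 3.2 Fractal structure at every width

**Theorem 1 (Fractal trainability boundary).** *Let $m\ge1$ and suppose Assumption 1 holds. For every window $V$ and $\delta>0$ there is $c>0$ such that, whenever $0<\kappa<c$ and $|y|<c\kappa$,*
$$\underline{\dim}_B(\mathcal B\cap V)\ge D_*-\delta .$$

*Proof of Theorem 1.* We take $\nu=1/20$ and magnify the critical band by setting
$$h=N-4-\bar yz,\qquad H=h/\varepsilon,\qquad \sigma=(p,q,s).$$
The state of a run is $(\theta,H,\sigma)$, where $\sigma$ lies in the compact set $\Sigma=S^{m-1}\times S^{m-1}\times V$.

**Limit dynamics.** After magnification, the cubic term of tanh survives as a forcing term.

**Lemma 3.** *On compact sets where $\tau\theta\notin S$, one step of gradient descent converges in $C^1$ to*
$$F_0(\theta,H,\sigma)=\big(\tau\theta,\ g(\theta)H+b(\theta,\sigma),\ \sigma\big).$$
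*Here, with $u,v$ given by (3) at $R=2$ and $z=2\sin2\theta$,*
$$b=z^2\sum_i\Big(-u_i^4-\frac43zu_iv_i^3+\frac13z^2v_i^4\Big).$$

The proof is in Appendix C. There is an absolute constant $K_0$ with $|b|\le K_0(g-1)$. By telescoping, the series
$$H_\sigma(\theta)=-\sum_{t\ge0}\frac{b(\tau^t\theta,\sigma)}{G_{t+1}(\theta)}$$
converges and $|H_\sigma|\le K_0$. It satisfies
$$H_\sigma(\tau\theta)=g(\theta)H_\sigma(\theta)+b(\theta,\sigma).\tag{6}$$
Thus $F_0^t$ multiplies $H-H_\sigma(\theta)$ by $G_t(\theta)$.

Let $\Theta$ be the set of irrational multiples of $\pi$. For $\theta\in\Theta$, the values $z_t=2\sin(2\tau^t\theta)$ never vanish. They cannot tend to zero, because $|z^3-3z|\ge2|z|$ for $|z|\le1$. Hence $G_t(\theta)\to\infty$.

**Lemma 4.** *For every $\sigma\in\Sigma$ and every arc $I$ of positive length, $H_\sigma$ is not Lipschitz on $\Theta\cap I$.*

The proof is in Appendix D. We need every $\sigma$ because $p$ and $q$ can drift during training.

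**Passing to smaller scales.** Let $J=[\pi/12,\pi/6]$, $K=4K_0$ and $P=J\times[-K,K]$. On $J$ the function $2\sin2\theta$ ranges over $[1,\sqrt3]$, so $g\ge2$ there.

An *$\iota$-sheet* is a $C^1$ embedding $\Gamma:P\to V$ with the following property. At some common time, the run with learning rates $\Gamma(\theta,H)$ is in the state $(\theta,H,\sigma(\theta,H))$, where $\sigma$ is $C^1$ and $\|D\sigma\|\le\iota$.

A $C^1$ function $r$ on $P$ is *$\gamma$-steep* if $\partial_Hr\ge\gamma>0$ and $|\partial_\theta r|\le L\,\partial_Hr$. The constant $L$ and the norm on $\mathbb R^2$ are supplied by the next lemma.

**Lemma 5.** *There is an absolute constant $C$ such that, for every large $n$, there exist a norm on $\mathbb R^2$, constants $L,c_1>0$, and finitely many positive numbers $(G_\omega)_{\omega\in\Omega}$ with $\sum_\omega1/G_\omega\ge\rho^n/C$, for which the following holds. If $\iota$, and then $\kappa+|y|/\kappa$, are small enough, an $\iota$-sheet exists. Moreover, each $\iota$-sheet $\Gamma$ admits $C^1$ embeddings $\Psi_\omega:P\to P$, $\omega\in\Omega$, such that:*

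1. *$\Gamma\circ\Psi_\omega$ is an $\iota$-sheet;*
2. *$\|\Psi_\omega X-\Psi_\omega Y\|\ge\frac12 3^{-n}\|X-Y\|$, and the sets $\Psi_\omega(P)$ are at mutual distance at least $c_1$;*
3. *if $r$ is $\gamma$-steep, then $r\circ\Psi_\omega$ is $\gamma/(2G_\omega)$-steep.*

**Lemma 6.** *Given $L$ and the norm, there is $c_2>0$ such that the following holds if $\iota$ and $\kappa+|y|/\kappa$ are small enough. For every $\iota$-sheet $\Gamma$ and every $\gamma$-steep $r$, the set $r(\Gamma^{-1}\mathcal B)$ contains an interval of length $c_2\gamma$.*

The proofs are in Appendices E and F.

**Counting.** Fix $n$, then $\iota$, then $c$, so that both lemmas apply. Take a sheet $\Gamma$ and put $E=\Gamma^{-1}\mathcal B$.

Applying Lemma 5 repeatedly gives an embedding $\Psi_{\boldsymbol\omega}$ for each word $\boldsymbol\omega\in\Omega^k$, such that $\Gamma\circ\Psi_{\boldsymbol\omega}$ is a sheet. The sets $\Psi_{\boldsymbol\omega}(P)$ are at mutual distance greater than $\delta_k=c_1(2\cdot3^n)^{-k}$.

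The coordinate $H$ is $1$-steep. Hence $H\circ\Psi_{\boldsymbol\omega}$ is $\gamma_{\boldsymbol\omega}$-steep, where $\gamma_{\boldsymbol\omega}=\prod_j(2G_{\omega_j})^{-1}$. By Lemma 6, the projection of $E\cap\Psi_{\boldsymbol\omega}(P)$ to the $H$-axis contains an interval of length $c_2\gamma_{\boldsymbol\omega}$.

A set of diameter $\delta_k$ meets at most one of these pieces. The number of such sets needed to cover $E$ is therefore at least a constant times
$$\delta_k^{-1}\sum_{\boldsymbol\omega}\gamma_{\boldsymbol\omega}\ \ge\ c_1^{-1}\big((3\rho)^n/C\big)^k .$$
The sequence $\delta_k$ is geometric and $\Gamma$ is bi-Lipschitz, so
$$\underline{\dim}_B(\mathcal B\cap V)\ge\frac{n\log(3\rho)-\log C}{n\log3+\log2}.$$
This exceeds $D_*-\delta$ for large $n$. ∎

## 4 The constant is attained by a single neuron

For $m=1$ there are no drifting directions, and the count above is sharp.

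**Theorem 2 (Dimension for a single neuron).** *Let $m=1$ and suppose Assumption 1 holds. For every window $V$, both box dimensions of $\mathcal B\cap V$ tend to $D_*$ as $\kappa+|y|/\kappa\to0$.*

The lower bound is Theorem 1. For the upper bound, we give each run that stays in the critical band a code, with $O((3\rho)^n)$ choices per $n$ steps. We then show that runs with the same code have exponentially close learning rates. The proof is in Appendix G.

## 5 Summary and Discussion

**Summary.** At the upper end of the catapult phase, a quadratic model triples an angle and multiplies the distance to criticality by $1+z^2$. The cubic term of tanh destroys the smooth critical surface. The two expansion rates then force a trainability boundary of dimension at least $D_*-o(1)$ at every width.

**Future directions.** We have not proved the upper bound for $m>1$, and our results concern box dimension only. Larger inputs and datasets remain open. With several examples, one needs a replacement for (4) that decides the outcome of a run once it leaves the critical band.

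# Appendix

## A Proof of Lemma 1

Since $\log g$ is Lipschitz, summing a geometric series gives
$$G_n(\theta)\le CG_n(\tilde\theta)\quad\text{whenever }|\theta-\tilde\theta|\le2\pi3^{-n}.\tag{7}$$
Let $Z_n(\theta_0)$ be the sum in the lemma. By (7), $\max Z_n\le C\min Z_n$. The maxima are submultiplicative and the minima are supermultiplicative. They therefore have a common growth rate $\rho$, and $\min Z_n\le\rho^n\le\max Z_n$.

To estimate $\rho$ we use partial fractions, in the spirit of Levin et al. (1991). Let $T(z)=z^3-3z$, and on $[-2,2]$ define the positive operator
$$\mathcal R\psi(z)=\sum_{T(r)=z}\frac{\psi(r)}{1+r^2},$$
counting roots with multiplicity. Then $Z_n(\theta)=(\mathcal R^n1)(2\sin2\theta)$.

Put $e_a(z)=1/(z^2+a^2)$. The identity $\sum_{T(r)=z}(r-c)^{-1}=T'(c)/(z-T(c))$ at $c=\pm ia$ gives
$$\sum_{T(r)=z}e_a(r)=3(a^2+1)(a^2+3)\,e_{a^3+3a}(z).$$
Since $e_1e_a=(e_1-e_a)/(a^2-1)$, we obtain
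$$\mathcal Re_4=1.6\,e_4-64.6\,e_{76},\qquad \mathcal Re_{76}=\frac{24\,e_4-3\cdot5777\cdot5779\,e_{439204}}{5775}.$$

Let $\rho_0=1.40953\ldots$ be the larger root of $\rho_0^2-1.6\rho_0+24\cdot64.6/5775=0$, and put $\psi=e_4-(64.6/\rho_0)e_{76}$. On $[-2,2]$ we have $\psi\ge0.042$. The difference $\mathcal R\psi-\rho_0\psi$ is a positive multiple of $e_{439204}$ and is at most $4.2\cdot10^{-6}$. Hence $\rho_0\psi\le\mathcal R\psi\le(\rho_0+10^{-4})\psi$, which gives $\rho_0\le\rho\le\rho_0+10^{-4}$. ∎

## B Proof of Lemma 2

We first remove the term of (4) that is linear in $z$. Let $\chi$ clip a number to $[-1,1]$, and put
$$Q=N-4\bar y\,\chi(z/\lambda),$$
with $Q=N$ at $W=0$. Then $|Q-N|\le4|\bar y|$. Let $\mu=|z|\sqrt\lambda$ be the length of the step. We claim that, uniformly on $\{\lambda\ge1/4\}$,
$$Q^+-Q=z^2(\Lambda-4)+O(|\bar y|\mu^2).\tag{8}$$

For $\varepsilon\le1$ we have $|\phi''|\le2\phi'\le2$, and so $\|\nabla^2\bar f\|\le1+2\|\nabla\bar f\|$. If $\mu\le1$, Gronwall's inequality gives $\|\nabla^2\bar f\|=O(\sqrt\lambda)$ along the step. Thus, for $\mu$ below a small absolute constant $\mu_0$,
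$$\lambda^+=\lambda(1+O(\mu)),\qquad z^+=z\big(1-\lambda+O(\lambda\mu)\big).\tag{9}$$
As $|z|\le2\mu$, no clipping occurs and $z^+/\lambda^+=z/\lambda-z+O(\mu^2)$. Together with (4), this gives (8). If $\mu\ge\mu_0$, the error in (8) is at most $4|\bar yz|+8|\bar y|=O(|\bar y|\mu^2)$.

**Convergence.** If $0.4\le N\le4-\nu/2$, then $1/4\le\lambda\le4$ and $\Lambda\le4-\nu/4$. So (8) gives $Q^+\le Q-\nu z^2/8$. If $N<0.4$, then (4) gives $Q^+<1/2$. By induction, $\max(Q,1/2)$ does not increase and $N\le4-\nu/2$ at all later times. The weights are bounded because $\|W\|^2\le N$.

If $Q_t>1/2$ at all these times, then $\sum z_t^2<\infty$ and the gradient tends to zero. Otherwise the iterates eventually stay in the ball $\|W\|^2\le0.51$. There the Hessian of $z^2/2$ has norm at most $\lambda+|z|(1+2\sqrt\lambda)<3/2$. The descent lemma then makes the squared gradients summable.

**Divergence.** If $N\ge4+\nu/2$, then $\lambda\ge4+\nu/4$. Indeed, either $\|\phi(u)\|^2\ge5$, or all $|u_i|\le3$ and $\lambda\ge(1-O(\varepsilon))N$. Since $\Lambda\ge\lambda$, (8) gives $Q^+\ge Q+\nu\mu^2/20$. By induction this holds at all later times.

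If $Q_t\to\infty$, then $\|W_t\|\to\infty$. Otherwise $\mu_t\to0$, so $z_t\to0$, while (9) eventually gives $|z^+|\ge2|z|$. This forces $z_t=0$ for some $t$. ∎

## C Proof of Lemma 3

The function $h^+-(1+z^2+\bar yz)h$ is analytic in $(W,\varepsilon,\bar y)$ for bounded $W$ and small $\varepsilon$. By (2) it vanishes at $\varepsilon=0$. Therefore
$$H^+=(1+z^2+\bar yz)H+\tilde b(W,\varepsilon,\bar y)\tag{10}$$
with $\tilde b$ analytic.

For $\bar y=0$, (4) gives $\varepsilon\tilde b=z^2(\Lambda-N)$. Up to $O(\varepsilon^2)$,
$$\Phi=u^2+\tfrac13\varepsilon u^4,\qquad \phi^2=u^2-\tfrac23\varepsilon u^4,\qquad \phi'^2=1-2\varepsilon u^2,$$
and the integral in $\Lambda$ equals $1+\varepsilon(2u_i^2-\frac43zu_iv_i+\frac13z^2v_i^2)$. Substituting shows that $\tilde b(W,0,0)$ is given by the formula for $b$.

By the implicit function theorem, the equation $h=\varepsilon H$ determines $R$ as a smooth function of $(\theta,H,p,q,\varepsilon,\bar y)$, equal to $2$ at $\varepsilon=\bar y=0$. As $\tau\theta\notin S$, (3) gives smooth coordinates near the image point $(2,\tau\theta,p,q)$. The step is thus smooth in all these variables and equals $F_0$ at $\varepsilon=\bar y=0$. The lemma follows because $\varepsilon,\bar y\to0$ in $C^1(V)$. ∎

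## D Proof of Lemma 4

Suppose $H_\sigma$ is Lipschitz on $\Theta\cap I$. By (6) it is Lipschitz on $\Theta\cap(-3)^tI\subset\mathbb R$ for every $t$. It therefore extends from $\Theta$ to a continuous periodic solution of (6).

The maps $\theta\mapsto\pm\theta+k\pi/2$ commute with $\tau$ and preserve $g$. Averaging over them gives a continuous, even, $\pi/2$-periodic function $\bar H$ with
$$\bar H(3\theta)=g(\theta)\bar H(\theta)+\bar b(\theta),\tag{11}$$
where $\bar b$ is the average of $b$.

**The averaged forcing.** Put $\alpha=(p+q)/2$ and $\beta=(p-q)/2$, so that
$$u=2(\alpha\cos\theta+\beta\sin\theta),\qquad v=2(\beta\cos\theta+\alpha\sin\theta).$$
Let $\xi=4\sin^22\theta$, $A=\sum_i(\alpha_i^4+\beta_i^4)>0$ and $M=\sum_i\alpha_i^2\beta_i^2\ge0$. Both $\sum u_i^4$ and $\sum v_i^4$ have average $8A+(6M-A)\xi$. The average of $z\sum u_iv_i^3$ is $(2A+12M)\xi$. Hence
$$\bar b=-8A\,\xi+(A-22M)\,\xi^2+\tfrac13(6M-A)\,\xi^3.\tag{12}$$

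**The solution must be a polynomial.** Iterating (11) and using continuity at $0$ gives
$$\bar H(\theta)=\bar H(0)\prod_{j\ge1}g(3^{-j}\theta)+\sum_{j\ge1}\bar b(3^{-j}\theta)\prod_{1\le i<j}g(3^{-i}\theta).$$
Both $g-1$ and $\bar b$ are $O(\theta^2)$ at $0$. The right side therefore converges locally uniformly on $\mathbb C$, and $\bar H$ is entire and periodic.

Let $Y(r)=1+\sup_{|\operatorname{Im}\theta|\le r}|\bar H|$. By (11), $Y(3r)\le Ce^{12r}Y(r)$, and so $Y(r)\le C'e^{C'r}$. Shifting the contour in the Fourier integrals shows that $\bar H$ is a trigonometric polynomial. By its symmetries, it is a polynomial in $\xi$.

**Contradiction.** Tripling $\theta$ sends $\xi$ to $\xi(\xi-3)^2$, and $g=1+\xi$. If $\bar H$ has degree $k$, then (11) gives $3k\le\max(k+1,3)$. Thus $\bar H=a_0+a_1\xi$, and
$$\bar b=(8a_1-a_0)\xi-7a_1\xi^2+a_1\xi^3 .$$
Comparing with (12) gives
$$0=(A-22M)+\tfrac73(6M-A)=-\tfrac43(A+6M),$$
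which is impossible. ∎

## E Proof of Lemma 5

**Branches.** For an inverse branch $\omega$ of $\tau^n$ on $J$, let $G_\omega=\max_{\omega(J)}G_n$. Let $\Omega$ consist of the branches with $\omega(J)\subset\operatorname{int}J$ and $G_\omega\le3^n/4$.

There is an absolute $n_0$ such that every arc no longer than $J$ is mapped into $\operatorname{int}J$ by some inverse branch of $\tau^{n_0}$. So each branch of length $n-n_0$ extends to one of length $n$ with image in $\operatorname{int}J$, and $G$ grows by at most $5^{n_0}$. The branches with $G_\omega>3^n/4$ contribute at most $4$ to $\sum1/G_\omega$. Lemma 1 and (7) now give $\sum_\Omega1/G_\omega\ge\rho^n/C$ for large $n$.

**Limit maps.** Write the $H$-component of $F_0^n$ as $G_nH+B_n$. By induction, $|B_n|\le K_0(G_n-1)$. For fixed $\sigma$, the inverse branch of $F_0^n$ is
$$\Psi^\sigma_\omega(\theta,H)=\Big(\omega\theta,\ \frac{H-B_n(\omega\theta,\sigma)}{G_n(\omega\theta)}\Big).$$
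Since $G_n\ge2$ on $J$, it maps $P$ into $\omega(J)\times(-K,K)$. These images are disjoint.

The derivative of $\Psi^\sigma_\omega$ is lower triangular. Its diagonal entries are $(-3)^{-n}$ and $1/G_n\in[4\cdot3^{-n},1/2]$. Let $A\ge1$ bound the off-diagonal entry over all $\omega$ and $\sigma$, and choose
$$\|(\theta,H)\|=\max(4\cdot3^nA|\theta|,\,|H|),\qquad L=3^n(A+1).$$
The off-diagonal part then has operator norm at most $3^{-n}/4$.

Any maps $\Psi_\omega$ sufficiently $C^1$-close to the $\Psi_\omega^\sigma$ therefore send $P$ into $P$, have $\|D\Psi_\omega\|\le2/3$, and satisfy item 2. For steep $r$ they also satisfy
$$|\partial_\theta(r\circ\Psi_\omega)|\le(3^{-n}L+A+1)\,\partial_Hr=2\cdot3^{-n}L\,\partial_Hr,$$
$$\partial_H(r\circ\Psi_\omega)\ge\frac{\partial_Hr}{2G_\omega}\ge2\cdot3^{-n}\,\partial_Hr,$$
where $\partial_Hr$ is evaluated at the image point. This is item 3.

**From one sheet to the next.** We use a standard consequence of the inverse function theorem. Suppose a $C^1$ embedding of a compact rectangle contains $P$ in the interior of its image. Then every $C^1$-close map has a $C^1$-close inverse on $P$, uniformly over compact families of such embeddings.

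On an $\iota$-sheet, $\sigma(\cdot)$ is within $O(\iota)$ of a constant $\bar\sigma$ in $C^1$. Take a slightly larger arc $J'\supset J$ that misses $S$ and has $\omega(J')\subset J$. Since $\tau S\subset S$, the first $n$ images of $\omega(J')$ miss $S$.

By Lemma 3, the $(\theta,H)$-component of $n$ steps along the sheet is within $O(\iota)+o(1)$ of that of $F_0^n(\cdot,\cdot,\bar\sigma)$, in $C^1$ on $\omega(J')\times[-K,K]$. Let $\Psi_\omega$ be its inverse on $P$. It is close to $\Psi_\omega^{\bar\sigma}$.

The new $\sigma$-component has derivative $D\sigma\,D\Psi_\omega+o(1)$, of norm at most $2\iota/3+o(1)\le\iota$. This is item 1. All bounds are independent of the sheet and of its time.

**The first sheet.** In the limit, the initial state satisfies
$$h=\frac{s_1\|w_0\|^2+s_2\|\bar u\|^2}m-4,\qquad u^Tv=\frac{\sqrt{s_1s_2}}m\,\bar u^Tw_0 .$$
Choose $s_*\in\ell\cap\operatorname{int}V$ with $s_1\|w_0\|^2\ne s_2\|\bar u\|^2$. There $\|u\|\ne\|v\|$, so $\theta\notin S$. By Assumption 1, $h$ and $u^Tv$ have independent differentials at $s_*$.

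It follows that $s\mapsto(\theta,hs_2/m)=(\theta,\kappa^2H)$ is a local diffeomorphism at $s_*$, uniformly for small $\kappa+|y|/\kappa$. For a fixed arc $I$, the initial states thus contain a graph over $I\times[-2K,2K]$. Its $\sigma$-component converges in $C^1$ to a function $\sigma_0(\theta)$ of $\theta$ alone.

Choose $n_1$ so large that $3^{-n_1}\|\sigma_0'\|_\infty<\iota/2$ and some inverse branch $\omega_0$ of $\tau^{n_1}$ maps $J'$ into $I$. Invert the first $n_1$ steps on $P$ as above. The resulting $\sigma$-component converges in $C^1$ to $\sigma_0(\omega_0\theta)$, so we obtain an $\iota$-sheet. ∎

## F Proof of Lemma 6

Choose $K_1\ge K_0$ such that $|\tilde b|\le K_1/2$ on $\{N\le5\}$ for small $\varepsilon$ and $\bar y$.

**Leaving the critical band.** Consider a path in $V$. Suppose that, at some common time, $H>K_1$ along the path and $|z|$ takes every value in $[1.3,1.5]$. We claim that the path meets $O_+$. Likewise, it meets $O_-$ if $H<-K_1$.

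Pass to a subpath on which $|z|$ stays in $[1.3,1.5]$ and attains both endpoints. If $|h|>0.1$ at some point, then $N-4$ has the sign of $h$ and $|N-4|>1/20$ there, which proves the claim.

Otherwise, (2) gives $z^+=z^3-3z-hz+O(\varepsilon)$. So $|z^+|>1.5$ where $|z|=1.3$, and $|z^+|<1.3$ where $|z|=1.5$. By (10), $H$ keeps its sign and at least doubles in size. The hypothesis therefore holds again one step later. The minimum of $|h|$ doubles each time, so the first case eventually occurs.

**Level curves with both outcomes.** Fix $\bar\sigma\in\Sigma$. By Lemma 4 there are $\theta_-,\theta_+\in\Theta\cap J$ and $c_2>0$ with
$$H_{\bar\sigma}(\theta_-)-H_{\bar\sigma}(\theta_+)\ge L|\theta_--\theta_+|+3c_2 .$$
The left side is at most $2K_0$. Consider the level curves of $r$ through the segment
$$\{\theta_-\}\times[H_{\bar\sigma}(\theta_-)-2c_2,\ H_{\bar\sigma}(\theta_-)-c_2].$$
Their levels fill an interval of length at least $c_2\gamma$.

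Each curve is an $L$-Lipschitz graph, so it stays in $|H|\le3K_0$ between $\theta_-$ and $\theta_+$. It also extends inside $P$ over fixed neighborhoods of these two points. It lies at least $c_2$ below $H_{\bar\sigma}$ at $\theta_-$, and at least $c_2$ above it at $\theta_+$.

First evolve these curves by $F_0$ with $\sigma=\bar\sigma$. Since $G_t(\theta_\pm)\to\infty$, there are a time $t_1$ and neighborhoods $I_\pm$ of $\theta_\pm$ such that the parts of the curves over $I_\pm$ have $\pm H>K_1+1$ at time $t_1$. This persists afterwards, because $|b|\le K_0(g-1)$. Choose $t_2\ge t_1$ and closed arcs $J_\pm\subset I_\pm$ with $\tau^{t_2}J_\pm=J$. Their first $t_2$ images miss $S$. None of these choices depends on $r$.

Now evolve the curves by gradient descent, on a sheet whose $\sigma$-component is close enough to $\bar\sigma$. By Lemma 3, after $t_2$ steps the parts over $J_\pm$ have $\pm H>K_1$, and their residuals cover $[1.3,1.5]$. The image of each curve under $\Gamma$ therefore meets both $O_-$ and $O_+$. By (5), it meets $\mathcal B$.

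Finally, cover $\Sigma$ by finitely many such neighborhoods of points $\bar\sigma$, and take the smallest $c_2$. For small $\iota$, the $\sigma$-component of every sheet lies within one of them. ∎

## G Proof of Theorem 2

Fix a large $n$. In this appendix, $o(1)$ is made small by choosing $\nu$ small and then $\kappa+|y|/\kappa$ small. Apply Lemma 2 with margin $\nu^2$. By (5), every run with $s\in\mathcal B\cap V$ has $|N_t-4|\le\nu^2$ for all $t$.

**Coordinates.** Let $\theta$ be the polar angle of $(u,v)\in\mathbb R^2$. Put $\zeta=(Q-4)/\nu$, with $Q$ as in Appendix B. These runs have $|\zeta|\le2\nu$, and no clipping occurs in this region.

Here $z^+=z(1-\lambda)+z^2E_1$ and $\lambda^+=\lambda+zE_2$ with $E_1,E_2$ smooth. By (4), $Q^+-Q$ is therefore $z^2$ times a smooth function, which equals $Q-4$ at $\varepsilon=\bar y=0$. Hence, with errors small in $C^1$ as functions of $(\theta,\zeta,s)$,
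$$\theta^+=-3\theta+o(1),\qquad \zeta^+=\zeta+z^2(\zeta+o(1)),\qquad z=2\sin2\theta+o(1).$$
Also $z^+=z(z^2-3+o(1))$.

Take two such runs, with learning rates $s$ and $\tilde s$. Let $\Delta=\|s-\tilde s\|$. Let $a_t$ and $c_t$ be their distances in $\theta$ and $\zeta$, and put $M_t=\max(a_t,c_t)$. While $a_t\le0.04$, using $|\zeta|=o(1)$ we get
$$a_{t+1}\ge3a_t-o(1)(M_t+\Delta),\tag{13}$$
$$c_{t+1}\ge(1+z_t^2)c_t-o(1)(|z_t|+|\tilde z_t|)(M_t+\Delta).\tag{14}$$

**A bound uniform in time.** We claim that if $a_t\le0.04$ for all $t\le T$, then
$$\Delta\le C_VM_T,\tag{15}$$
where $C_V$ does not depend on $T$.

At times with $|z_t|\le1/2$ we have $|\tilde z_t|\le0.7$, so both residuals at least double in size. Every other time gives a factor $1+z_t^2\ge5/4$. Consequently the sums
$$\sum_{i=t}^{T-1}\frac{|z_i|+|\tilde z_i|}{\prod_{t\le l<i}(1+z_l^2)}$$
are bounded by an absolute constant.

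Solving (13) and (14) backwards now gives
$$\max_{t\le T}M_t\le M_T+o(1)\Big(\max_{t\le T}M_t+\Delta\Big).$$
Thus $M_0\le2M_T+o(1)\Delta$. By (1) and Assumption 1, $s\mapsto W_0$ is bi-Lipschitz on $V$, so $\Delta\le CM_0+o(1)\Delta$. This proves (15).

**Codes.** Divide the circle into $200\cdot3^n$ equal arcs $I$, and let $G(I)$ be the value of $G_n$ at the left endpoint. Lemma 1 gives $\sum_I1/G(I)\le C\rho^n$.

Two runs in the same arc $I$ at time $jn$ have $a_t\le0.04$ up to time $(j+1)n$. By (7), (13) and (14), there is an absolute constant $C_1$ with
$$\begin{aligned}a_{(j+1)n}&\ge3^na_{jn}-o(1)(M_{jn}+\Delta),\\ c_{(j+1)n}&\ge G(I)\,c_{jn}/C_1-o(1)(M_{jn}+\Delta).\end{aligned}\tag{16}$$

Fix $k$ and put $\delta_j=4(2/3^n)^{k-j}$. For each $j<k$, the code of a run records the arc $I$ containing $\theta_{jn}$, and the residue of $\lfloor\zeta_{jn}/\delta_j\rfloor$ modulo $\lceil C_13^n/G(I)\rceil+2$. There are at most $(C(3\rho)^n)^k$ codes, with $C$ absolute.

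**Runs with the same code.** Fix $A>\max(3^nC_V,\operatorname{diam}V)$, and take two runs with the same code. Suppose $M_{(j+1)n}\le\delta_{j+1}$ and $\Delta\le A\delta_j$. Then (16) first gives $M_{jn}=O(3^n\delta_j)$, so its errors are $o(1)\delta_j$. It follows that
$$a_{jn}\le\delta_j,\qquad c_{jn}\le C_13^n\delta_j/G(I).$$
The two integers $\lfloor\zeta_{jn}/\delta_j\rfloor$ thus differ by less than the modulus, so they are equal. Hence $M_{jn}\le\delta_j$.

We have $M_{kn}\le\delta_k$ and $\Delta\le A\delta_k$. Let $j$ be the smallest index with $\Delta\le A\delta_j$. Backward induction gives $M_{jn}\le\delta_j$. If $j\ge1$, then (15) yields
$$\Delta\le C_V\delta_j<A\delta_{j-1},$$
contradicting the choice of $j$. So $\Delta\le A\delta_0$.

Therefore $\mathcal B\cap V$ is covered by $(C(3\rho)^n)^k$ sets of diameter at most $4A(2/3^n)^k$, and
$$\overline{\dim}_B(\mathcal B\cap V)\le\frac{n\log(3\rho)+\log C}{n\log3-\log2}.$$
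The right side tends to $D_*$ as $n\to\infty$. Together with Theorem 1, this proves the theorem. ∎
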